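# Containment rate and the complexity of convex and linear vector optimization

Claude

*Autonomous unpublished manuscript*

## Preface

We study two computational questions about minimal points. How much work is needed to locate them in the Hausdorff distance? How hard is it to decide whether they are stable? Throughout, feasible sets are compact, and the outcome space $R^m$, $m\ge2$, and its ordering cone are fixed.

Let $\mathcal K\subset R^m$ be a closed convex pointed cone with nonempty interior. We write $y\le y'$ if $y'-y\in\mathcal K$. The sets of **minimal** and **weakly minimal** points of $A\subset R^m$ are

$$\mathrm{Min}\,A=\{y\in A\mid A\cap(y-\mathcal K)=\{y\}\},\qquad \mathrm{WMin}\,A=\{y\in A\mid A\cap(y-\mathrm{int}\,\mathcal K)=\emptyset\}.$$

Of particular interest is the outcome set $A=C(X)$ of a **linear problem**

$$\mathcal K-\min\ Cx\quad\text{subject to }x\in X,\qquad (P)$$

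where $X$ is a nonempty polytope given by linear inequalities.

Bednarczuk derived upper Hausdorff continuity of minimal points from the containment property $(CP)$ [3, Th. 2.2.1]. For polytopes this property reduces to the equality $\mathrm{Min}\,A=\mathrm{WMin}\,A$ [3, Th. 2.1.3]. Its quantitative form is the rate of containment $\delta_A(\varepsilon)$ [4], recalled in Section 1.

For scalar linear programs, Robinson's stability criterion [15] can be checked by linear programming. It is natural to ask whether the same holds for $(CP)$, and what a given rate of containment is worth in computation. We obtain the following answers.

1. Let $m\ge3$, let $\mathcal K$ be any cone as above, and fix $0<\varepsilon<1/2$. Consider compact convex subsets $A$ of the unit ball which are known to satisfy $\delta_A(\varepsilon)\ge\delta$. As $\delta\to0$, the worst-case number of convex scalar problems needed to locate $\mathrm{Min}\,A$ within $\varepsilon$ has the exact order
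$$\delta^{-(m-2)/2}.$$
For $m=2$ a logarithmic number suffices (Theorems 2.1 and 2.2).

2. Let $\mathcal K$ be rational polyhedral. Stability of the minimal points of $(P)$ is decidable in polynomial time for $m=2$ and is coNP-complete for every $m\ge3$. Stability of the solutions is coNP-complete for every $m\ge2$ (Theorems 4.1 and 4.2).

3. Let $\mathcal K$ be rational polyhedral, let $m\ge3$, and let $C(X)$ lie in the unit ball. Locating the minimal points of $(P)$ within any fixed $\varepsilon<1$ is NP-hard, even for stable problems. The accuracy $\varepsilon=1$ is achieved by the origin alone. For the Pareto cone the same hardness holds for the nadir point. The exponent $(m-2)/2$ is attained in running time, and it is optimal under the Strong Exponential Time Hypothesis (Theorem 5.1 and Corollary 5.1).

The number $m-2$ is the dimension of the boundary of a base of the dual cone. We do not try to optimize the dependence on $\varepsilon$.

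For linear problems with a fixed number of objectives, Papadimitriou and Yannakakis [14] compute in polynomial time a set which dominates every outcome up to a factor $1+\varepsilon$. Such a set approximates $A+\mathcal K$, but it may stay far from parts of $\mathrm{Min}\,A$. The coverage error of Sayın [16] and the nadir point [9] depend on $\mathrm{Min}\,A$ itself, and item 3 separates the two tasks. Recent work on error bounds and sensitivity includes [1] and [10]. We know of no earlier determination of the complexity of $(CP)$, or of the cost of Hausdorff approximation in terms of the containment rate.

Several tools are borrowed. The net in Theorem 2.1 follows Dudley [8] and Bronshtein and Ivanov [6], whose approximation of a whole convex body has the exponent $(m-1)/2$. Short linear descriptions of fine polygons go back to Ben-Tal and Nemirovski [5]. We use Yarotsky's formula for the square [19], whose use in optimization models is developed in [2]. The idea of hiding an NP-complete problem in a one-parameter linear program appears in Disser and Skutella [7]. It also appears in Sugishita and Carvalho [18], who prove hardness of bilevel linear programming with one upper-level variable. These two papers are the closest predecessors of Section 3. Our encoding must in addition control the containment rate, with only a subexponential loss.

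Section 1 collects stability criteria, for which we claim no novelty. Section 2 treats convex sets and arbitrary cones. Section 3 constructs the linear problems used in Sections 4 and 5.

## 1 Containment property and stability

### 1.1 Rate of containment

Fix $e\in\mathrm{int}\,\mathcal K$ and put

$$\Theta=\{\lambda\in\mathcal K^*\mid\lambda\cdot e=1\},\qquad \|y\|=\max_{\lambda\in\Theta}|\lambda\cdot y|,$$

where $\mathcal K^*$ is the dual cone. The unit ball of this norm is $B=\{y\mid -e\le y\le e\}$. For $\mathcal K=R^m_+$ and $e=(1,\dots,1)$ we get the maximum norm. Distances in $R^m$, including the Hausdorff distance $d_H$, refer to $\|\cdot\|$. The Euclidean norm is $|\cdot|$. Constants may depend on $\mathcal K$ and $e$.

The set $\Theta$ is compact and convex, of dimension $m-1$. Each $\lambda$ in its relative boundary $\partial\Theta$ vanishes at some nonzero element of $\mathcal K$. We fix $\lambda_0\in\Theta\cap\mathrm{int}\,\mathcal K^*$ and $c_0\in(0,1]$ such that $\lambda_0\cdot k\ge c_0\|k\|$ for $k\in\mathcal K$.

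Let $A$ be nonempty and compact. Minimizing $\lambda_0$ over $A\cap(y-\mathcal K)$ gives a minimal point below any $y\in A$. Hence $A+\mathcal K=\mathrm{Min}\,A+\mathcal K$. Put

$$\mu_A(y)=\max\{r\in R\mid y-re\in A+\mathcal K\}.$$

This function is 1-Lipschitz. For $y\in A$ it is the radius of the largest ball about $y$ contained in $\mathrm{Min}\,A+\mathcal K$, and it vanishes exactly when $y\in\mathrm{WMin}\,A$. If $A$ is convex, separation gives

$$\mu_A(y)=\min_{\lambda\in\Theta}\Big(\lambda\cdot y-\min_{z\in A}\lambda\cdot z\Big).\qquad(1)$$

In that case the weakly minimal points are the minimizers of the functionals $\lambda\in\Theta$.

**Definition 1.1** (cf. [4]) *The **rate of containment** of $A$ is*

$$\delta_A(\varepsilon)=\inf\{\mu_A(y)\mid y\in A,\ \mathrm{dist}(y,\mathrm{Min}\,A)\ge\varepsilon\},\qquad\inf\emptyset=+\infty.$$

*The **containment constant** $\kappa(A)$ is the largest $\kappa\in[0,1]$ such that $\mu_A(y)\ge\kappa\,\mathrm{dist}(y,\mathrm{Min}\,A)$ for all $y\in A$.*

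Property $(CP)$ means that $\delta_A(\varepsilon)>0$ for all $\varepsilon>0$. We have $\delta_A(\varepsilon)\ge\kappa(A)\varepsilon$. Translations and positive dilations do not change $\kappa(A)$.

### 1.2 Linear problems

**Proposition 1.1** *For problem $(P)$ and $A=C(X)$ the following are equivalent:*

*(i) $\mathrm{Min}\,A=\mathrm{WMin}\,A$,*

*(ii) $\kappa(A)>0$,*

*(iii) there is $c$ such that $\mathrm{Min}\,A'\subset\mathrm{Min}\,A+c\,d_H(A,A')B$ for all nonempty compact $A'$,*

*(iv) the mapping $C'\mapsto\mathrm{Min}\,C'(X)$ is upper Hausdorff continuous at $C$.*

**Proof.** $(i)\to(ii)$. For a vertex $v$ of $A$ put $\gamma_v(\lambda)=\lambda\cdot v-\min_{z\in A}\lambda\cdot z$. There is $\gamma>0$ such that, for every $\lambda\in\Theta$, the convex hull of $V_\lambda=\{v\mid\gamma_v(\lambda)<\gamma\}$ lies in $\mathrm{WMin}\,A$. Otherwise, let $\gamma\to0$ and pass to a subsequence with a fixed offending set of vertices and convergent $\lambda$. All these vertices minimize the limit functional, a contradiction.

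Write $y\in A$ as a convex combination $\sum\alpha_vv$ and let $\lambda$ attain the minimum in (1). With $\alpha=\sum_{v\notin V_\lambda}\alpha_v$ we have $\mu_A(y)\ge\gamma\alpha$ and $\mathrm{dist}(y,\mathrm{Min}\,A)\le\alpha\,\mathrm{diam}\,A$.

$(ii)\to(iii)$. Let $h=d_H(A,A')$ and $y'\in\mathrm{Min}\,A'$. Choose $y\in A$ with $\|y-y'\|\le h$. Then $\mu_A(y)\le\mu_{A'}(y')+2h=2h$, so $c=1+2/\kappa(A)$ works.

$(iii)\to(iv)$ holds because $X$ is bounded.

$(iv)\to(i)$. Let $y$ minimize $\lambda\in\Theta$ over $A$. For $0<u<1$ put

$$\lambda_u=(1-u)\lambda+u\lambda_0,\qquad T_uz=z-u\big((\lambda_0-\lambda)\cdot z\big)e.\qquad(2)$$

Then $\lambda_u\in\mathrm{int}\,\mathcal K^*$ and $\lambda_u\cdot T_uz=\lambda\cdot z$. Hence $T_uy\in\mathrm{Min}\,T_uA$. The set $\mathrm{Min}\,A$ is closed, since $A$ is polyhedral [3, Prop. 2.1.5]. Letting $u\to0$ gives $y\in\mathrm{Min}\,A$. □

We call $(P)$ **stable** if these conditions hold. Let $S(C)=\{x\in X\mid Cx\in\mathrm{Min}\,C(X)\}$ be its solution set.

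**Proposition 1.2** *The mapping $S$ is Hausdorff continuous at $C$ if and only if*

$$x,x'\in X,\quad Cx\in\mathrm{WMin}\,A,\quad Cx'\le Cx\quad\Longrightarrow\quad x'=x.\qquad(3)$$

**Proof.** Assume (3) and let $C_j\to C$. A cluster point $x$ of points $x_j\in S(C_j)$ has a weakly minimal value, so $x\in S(C)$ by (3). Conversely, for $x\in S(C)$ choose $x_j\in S(C_j)$ with $C_jx_j\le C_jx$. By (3), $x_j\to x$. Since $X$ is compact, these two facts give Hausdorff convergence.

Now let $x\ne x'$ violate (3). If $x\notin S(C)$, then by (2) we have $x\in S(T_uC)$ for $0<u<1$. As $S(C)$ is closed, upper continuity fails.

If $x\in S(C)$, then $Cx'=Cx$. Put $C_u=C+u\,e(x-x')^T$, so that $C_u(x'-x)\in-\mathrm{int}\,\mathcal K$ for $u>0$. The direction $x'-x$ is feasible at all points of $X$ in a neighbourhood of $x$. This neighbourhood misses $S(C_u)$ for every $u>0$, so lower continuity fails. □

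## 2 Approximation of minimal points of convex sets

In this section $A\subset B$ is nonempty, compact and convex, and is accessible only through scalar problems.

A **scalarization** consists of a closed convex set $Q\subset R^m$ and a convex function $F:R^m\to R$. Its answer is an arbitrary minimizer of $F$ on $A\cap Q$, or the information that $A\cap Q=\emptyset$. A method may choose each scalarization according to the earlier answers. This model includes weighted sums, constraint methods and reference point methods. An **$\varepsilon$-approximation** is a finite set $Z$ with $d_H(Z,\mathrm{Min}\,A)\le\varepsilon$.

### 2.1 Upper estimate

**Theorem 2.1** *Let $m\ge3$ and $0<\delta\le\varepsilon\le1$. With*

$$O\big(\varepsilon^{-m}\delta^{-(m-2)/2}\big)$$

*scalarizations one can find a finite set $Z\subset A$ such that $\mathrm{Min}\,A\subset Z+\varepsilon B$ and $\mu_A<\delta$ on $Z$. If $\delta_A(\varepsilon)\ge\delta$, then $Z$ is an $\varepsilon$-approximation. For $m=2$ the same holds with $O(\varepsilon^{-2}\log(2/\delta))$ scalarizations.*

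**Proof.** Put

$$G(v)=\max_{\lambda\in\Theta}\big(\lambda\cdot v-\tfrac12|\lambda|^2\big).$$

Let $\pi$ be the projection along $e$ onto a coordinate hyperplane not containing $e$. Let $\Sigma$ be the relative boundary of a cube in this hyperplane which contains $\pi(\Theta-B)$. Thus $\Sigma$ has dimension $m-2$.

We first show that for $y^*\in B$ and $\lambda'\in\partial\Theta$ there is $w^*\in\Sigma$ such that

$$G(y+w)-G(y^*+w)\ge\lambda'\cdot(y-y^*)-\tfrac12|w-w^*|^2\quad\text{for all }y,w.\qquad(4)$$

Choose $k\in\mathcal K\setminus\{0\}$ with $\lambda'\cdot k=0$. Since $\pi k\ne0$, there are $r\ge0$ and $r'\in R$ such that $w^*=\lambda'-y^*-rk+r'e\in\Sigma$. For $\lambda\in\Theta$ we have

$$\begin{aligned}&\big(\lambda\cdot(y^*+w)-\tfrac12|\lambda|^2\big)-\big(\lambda'\cdot(y^*+w)-\tfrac12|\lambda'|^2\big)\\&\qquad=-\tfrac12|\lambda-\lambda'|^2-r\lambda\cdot k+(\lambda-\lambda')\cdot(w-w^*)\le\tfrac12|w-w^*|^2.\end{aligned}$$

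Together with $G(y+w)\ge\lambda'\cdot(y+w)-\frac12|\lambda'|^2$, this gives (4).

*The method.* Put $\ell=c_0\varepsilon/3$ and cover $B$ by $O(\varepsilon^{-m})$ closed boxes of diameter at most $\ell$. Let $J$ be the least nonnegative integer with $3\ell2^{-J}<\delta$. Then $\ell2^{-J}\ge c_0\delta/6$.

Call the numbers $1,\frac12,\dots,2^{-J},0$ levels. For each level $s$ choose a grid $\Sigma_s\subset\Sigma$ such that every $w^*\in\Sigma$ has a point $w\in\Sigma_s$ with

$$\tfrac12|w-w^*|^2\le h_s:=\ell\max\{s,2^{-J}\}.$$

It needs $O(h_s^{-(m-2)/2})$ points. Summing over the levels gives $O(\delta^{-(m-2)/2})$ points for $m\ge3$, and $O(\log(2/\delta))$ points for $m=2$.

For every box $Q$, level $s$ and $w\in\Sigma_s$, minimize

$$s\,\lambda_0\cdot y+(1-s)G(y+w)\quad\text{over }y\in A\cap Q.\qquad(5)$$

If a minimizer $y$ is returned, perform two more scalarizations. First, find $z\in\mathrm{Min}\,A$ with $z\le y$, and put $z$ into $Z$. Second, compute $\mu_A(y)=-\min_{y'\in A}\max_{\lambda\in\Theta}\lambda\cdot(y'-y)$, and put $y$ into $Z$ if $\mu_A(y)<\delta$.

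*Correctness.* By construction $\mu_A<\delta$ on $Z$. Let $y^*\in\mathrm{Min}\,A$. It minimizes some $\lambda\in\Theta$ over $A$. Write $\lambda=\tau\lambda_0+(1-\tau)\lambda'$ with $\tau\in[0,1]$ and $\lambda'\in\partial\Theta$.

Take a box $Q\ni y^*$, the largest level $s\le\tau$, and the point $w\in\Sigma_s$ corresponding to $w^*$ from (4). Let $y$ be the minimizer found in (5). Comparing it with $y^*$ and using (4), we get

$$(s\lambda_0+(1-s)\lambda')\cdot(y-y^*)\le h_s.$$

Since $\|y-y^*\|\le\ell$, it follows that

$$\lambda\cdot(y-y^*)\le2\ell(\tau-s)+h_s.\qquad(6)$$

If $\tau<2^{-J}$, then (1) and (6) give $\mu_A(y)\le3\ell2^{-J}<\delta$. Hence $y\in Z$, and $\|y-y^*\|\le\varepsilon$.

If $\tau\ge2^{-J}$, then $\tau/2\le s\le\tau$, and the right side of (6) is at most $2\ell\tau$. The point $z\in Z$ found below $y$ satisfies

$$c_0\tau\|y-z\|\le\lambda\cdot(y-z)\le\lambda\cdot(y-y^*)\le2\ell\tau.$$

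Therefore $\|z-y^*\|\le\ell+2\ell/c_0\le\varepsilon$.

Finally, if $\delta_A(\varepsilon)\ge\delta$, every point of $A$ with $\mu_A<\delta$ lies within $\varepsilon$ of $\mathrm{Min}\,A$. □

### 2.2 Lower estimate

**Theorem 2.2** *Let $m\ge3$ and $0<\varepsilon<1/2$. There is $c>0$ such that the following holds for all sufficiently small $\delta>0$. Every method which finds an $\varepsilon$-approximation for each compact convex $A\subset B$ with $\delta_A(\varepsilon)\ge\delta$ needs at least $c\,\delta^{-(m-2)/2}$ scalarizations in the worst case. This also holds for randomized methods with success probability $2/3$.*

**Proof.** Fix $\eta>0$ with $4\eta\le\varepsilon$ and $1-6\eta>2\varepsilon$. Put $t=\delta/\eta$ and assume $t\le\eta$. Let $D\subset\eta B$ be a closed Euclidean ball with centre $0$ and fixed radius $\rho>0$. By (1),

$$\mu_D(y)=\min_{\lambda\in\Theta}(\lambda\cdot y+\rho|\lambda|).$$

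This function is concave, so

$$A_0=\{y\in B\mid\mu_D(y)\ge t\,\mathrm{dist}(y,D)\}$$

is compact and convex. Since $D\subset A_0\subset D+\mathcal K$, we have $\mathrm{Min}\,A_0\subset D$ and $\mu_{A_0}=\mu_D$.

For $\lambda\in\partial\Theta$ choose $k_\lambda\in\mathcal K$ with $\lambda\cdot k_\lambda=0$ and $\|k_\lambda\|=1-2\eta$. Put

$$d_\lambda=-\rho\lambda/|\lambda|,\qquad p_\lambda=d_\lambda+k_\lambda-te,\qquad A_\lambda=\mathrm{conv}(A_0\cup\{p_\lambda\})\subset B.$$

The constants below are independent of $t$ and $\lambda$.

*Step 1. The segment $[d_\lambda,p_\lambda]$ is close to $\mathrm{Min}\,A_\lambda$.* Let $y_\alpha=(1-\alpha)d_\lambda+\alpha p_\lambda$, $0\le\alpha\le1$, and take $z\in\mathrm{Min}\,A_\lambda$ with $z\le y_\alpha$. Write $z=(1-\beta)(d+k)+\beta p_\lambda$, where $d\in D$, $k\in\mathcal K$ and $0\le\beta\le1$. Then

$$0\le y_\alpha-z=(\beta-\alpha)(te-k_\lambda)-(1-\beta)(d-d_\lambda)-(1-\beta)k.\qquad(7)$$

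Applying $\lambda$ gives $(1-\beta)\lambda\cdot(d-d_\lambda)\le(\beta-\alpha)t$. On the other hand,

$$\lambda\cdot(d-d_\lambda)\ge\frac{|\lambda|}{2\rho}|d-d_\lambda|^2,\qquad|\lambda|\ge\frac1{|e|}.$$

Hence $\beta\ge\alpha$ and $(1-\beta)\|d-d_\lambda\|=O(\sqrt t)$. Now (7) yields $0\le y_\alpha-z\le O(\sqrt t)\,e$. For small $t$ we conclude that $\mathrm{dist}(y_\alpha,\mathrm{Min}\,A_\lambda)\le\eta$.

Since $\|p_\lambda\|\ge1-4\eta$, it follows in particular that

$$d_H(\mathrm{Min}\,A_0,\mathrm{Min}\,A_\lambda)\ge1-6\eta>2\varepsilon.\qquad(8)$$

*Step 2. All these sets satisfy $\delta_A(\varepsilon)\ge\delta$.* Let $y=(1-\alpha)y'+\alpha p_\lambda$ with $y'\in A_0$. By convexity,

$$\mu_{A_\lambda}(y)\ge(1-\alpha)\mu_D(y')\ge t(1-\alpha)\,\mathrm{dist}(y',D).$$

If $\mu_{A_\lambda}(y)<\delta=\eta t$, then $\|y-y_\alpha\|<3\eta$. By Step 1, $\mathrm{dist}(y,\mathrm{Min}\,A_\lambda)<4\eta\le\varepsilon$. Similarly, $y\in A_0$ and $\mu_{A_0}(y)<\delta$ imply $\mathrm{dist}(y,\mathrm{Min}\,A_0)<3\eta$.

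*Step 3. Many points $p_\lambda$ have their pairwise midpoints in $A_0$.* Let $d$ be the midpoint of $d_\lambda,d_{\lambda'}$, and $p$ the midpoint of $p_\lambda,p_{\lambda'}$. Then

$$\mu_D(p)\ge\mu_D(d)-t\ge\frac{\rho-|d|}{|e|}-t\ge\frac{|d_\lambda-d_{\lambda'}|^2}{8\rho|e|}-t.$$

Since $\mathrm{dist}(p,D)\le1$, we get $p\in A_0$ whenever $|d_\lambda-d_{\lambda'}|^2\ge16\rho|e|t$.

The map $\lambda\mapsto d_\lambda$ is bi-Lipschitz on $\partial\Theta$, which is the boundary of an $(m-1)$-dimensional convex body. So there are $N\ge c'\,t^{-(m-2)/2}$ functionals with this separation. Denote the corresponding points and sets by $p_j$ and $A_j$, $j=1,\dots,N$.

*Step 4. An answer for $A_0$ is valid for all but at most one $A_j$.* Let $y_0$ be the answer to $(Q,F)$ for $A_0$, and put $U=\{y\in Q\mid F(y)<F(y_0)\}$. If $A_0\cap Q=\emptyset$, put $U=Q$. The set $U$ is convex and misses $A_0$. The answer is valid for $A_j$ unless $U$ meets $A_j$.

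Suppose that $U$ contains $u=(1-\alpha)y+\alpha p_i$ and $u'=(1-\beta)y'+\beta p_j$, where $i\ne j$ and $y,y'\in A_0$. Then $\alpha,\beta>0$. The point $(\beta u+\alpha u')/(\alpha+\beta)$ of $U$ is a convex combination of $y$, $y'$ and $(p_i+p_j)/2$. Hence it lies in $A_0$, a contradiction.

Fix answers for $A_0$, and use the same answers for $A_j$ whenever they are valid. Consider a method with at most $n$ scalarizations. For each outcome of its random choices, its run on $A_j$ differs from its run on $A_0$ for at most $n$ indices $j$. So for some $j$ the two runs differ with probability at most $n/N$. By (8), no output is correct for both sets. Success probability $2/3$ therefore requires $n\ge N/3$. □

## 3 Linear problems associated with a Boolean formula

Theorem 2.2 does not apply to algorithms which can read the constraints of $(P)$. For these we need an explicit construction.

From now on $\mathcal K$ is a rational polyhedral cone, and $e$, $\lambda_0$, $c_0$ and all problem data are rational. The cone is not part of the input. We use the standard facts that linear programs are solvable in polynomial time and that their vertices have polynomial binary length [17].

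### 3.1 The feasible set

Let $T(\tau)=\min\{2\tau,2-2\tau\}$ on $[0,1]$, with iterates $T^j$. Following [19], put

$$q_b(\tau)=\tau-\sum_{j=1}^b4^{-j}T^j(\tau).$$

**Lemma 3.1** *The function $q_b$ is convex and piecewise affine on $[0,1]$, with slopes in $[0,2]$. If $x_0\in[0,1]$ and $0\le x_j\le T(x_{j-1})$ for $j=1,\dots,b$, then*

$$x_0-\sum_{j=1}^b4^{-j}x_j-q_b(x_0)\ge4^{-b}\max_j|x_j-T^j(x_0)|.\qquad(9)$$

**Proof.** Iterating the identity $\tau-\tau^2=\frac14T(\tau)+\frac14\big(T(\tau)-T(\tau)^2\big)$ gives

$$q_b(\tau)=\tau^2+4^{-b}T^b(\tau)\big(1-T^b(\tau)\big).$$

Thus $q_b$ equals $\tau^2$ at the multiples of $2^{-b}$. It is affine between them, which proves the first assertion.

Put $\rho_j=T(x_{j-1})-x_j\ge0$ and $D_j=T^j(x_0)-x_j$. Define $E_0=0$ and $E_j=2E_{j-1}+\rho_j$. We have $D_0=0$ and $|D_j-\rho_j|\le2|D_{j-1}|$. By induction,

$$|D_j|\le E_j,\qquad D_j\ge\rho_j-2E_{j-1}=E_j-4E_{j-1}.$$

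The left side of (9) equals $\sum_j4^{-j}D_j$, which by telescoping is at least $4^{-b}E_b$. Since $E_j$ is nondecreasing, (9) follows. □

**Lemma 3.2** *Fix $d\ge1$. Given a formula $\varphi$ in conjunctive normal form with $n$ variables, one can construct in polynomial time a polytope $X$, a linear map*

$$(t,s,z):X\to[0,1]^d\times[0,1]\times[0,d],$$

*an integer $b$, and a rational $\theta\in(0,1]$ with $\theta\ge2^{-2n/d-O(\sqrt n)}$, such that the following holds. With $q(t)=\sum_iq_b(t_i)$, there is a function $g:[0,1]^d\to[0,1]$ for which*

*(i) for each $t\in[0,1]^d$ and $s\in[0,g(t)]$, exactly one point of $X$ is mapped to $(t,s,q(t))$,*

*(ii) $z-q(t)\ge2\theta\max\{s-g(t),0\}$ on $X$,*

*(iii) $g\equiv0$ if $\varphi$ is unsatisfiable, and $\max g=1$ otherwise.*

**Proof.** Put

$$r=\lceil\sqrt n\,\rceil+1,\qquad b=r\Big\lceil\frac n{d(r-1)}\Big\rceil=\frac nd+O(\sqrt n),\qquad\theta=\frac{2^{-r}4^{-b}}{12n}.$$

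The coordinates of $X$ are $s$ and $x_{ij}$, where $1\le i\le d$ and $0\le j\le b$. For $j<b$ put

$$u^+_{ij}=2x_{ij}-x_{i,j+1},\qquad u^-_{ij}=2-2x_{ij}-x_{i,j+1}.$$

Assign the Boolean variables to distinct positions $(i,j)$ with $j$ not divisible by $r$. There are $db(r-1)/r\ge n$ such positions. Represent the variable at $(i,j)$ by $u^+_{ij}$ and its negation by $u^-_{ij}$. For a clause $c$, let $U_c(x)$ be the sum of the forms representing its distinct literals.

Define $X$ by

$$0\le x_{ij}\le1,\qquad u^\pm_{ij}\ge0,\qquad0\le s\le1,\qquad s\le2^rU_c(x)\ \text{ for all clauses }c.$$

Put $t_i=x_{i0}$ and $z=\sum_i\big(x_{i0}-\sum_{j\ge1}4^{-j}x_{ij}\big)$. Let $x(t)$ have the coordinates $T^j(t_i)$, and let

$$g(t)=\min\big\{1,\ 2^r\min_cU_c(x(t))\big\}.$$

The constraints $u_{ij}^\pm\ge0$ say that $x_{i,j+1}\le T(x_{ij})$. So (9) gives

$$z-q(t)\ge4^{-b}\|x-x(t)\|_\infty.$$

In particular $0\le z\le d$, and $z=q(t)$ exactly when $x=x(t)$. This proves (i).

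Each $U_c$ is $6n$-Lipschitz in the maximum norm. Hence $s-g(t)\le6n\,2^r\|x-x(t)\|_\infty$, and (ii) follows.

At $x(t)$, at most one of $u^+_{ij},u^-_{ij}$ is positive. If $g(t)>0$, every clause contains a literal with a positive form. Making these literals true satisfies $\varphi$.

Conversely, take a satisfying assignment. Put $x_{ib}=1/2$. For $j=b-1,\dots,0$, put $x_{ij}=x_{i,j+1}/2$ if $(i,j)$ carries a false variable, and $x_{ij}=1-x_{i,j+1}/2$ otherwise. Then $x=x(t)$ for $t=(x_{i0})_i$. The true literal at $(i,j)$ has the value $2(1-x_{i,j+1})$.

We have $x_{ij}\ge1/2$ whenever $r$ divides $j$, and $\min\{x_{ij},1-x_{ij}\}=x_{i,j+1}/2$ for $j<b$. Therefore $x_{ij}\ge2^{-r}$ and $1-x_{ij}\ge2^{-r-1}$ for all $j$. Every true literal thus has a value of at least $2^{-r}$, and $g(t)=1$. □

### 3.2 The objective

Let $m\ge3$ and $d=m-2$. Choose a rational vector $a$ with $\|a\|=1$ on an extreme ray of $\mathcal K$. Choose a rational $\lambda^1\in\Theta$ which vanishes at $a$ and is positive on all other extreme rays. Complete $a$ to a rational basis $a,v_1,\dots,v_d$ of $\ker\lambda^1$.

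Define $\lambda(p,\beta)$ by

$$\lambda\cdot e=1,\qquad\lambda\cdot v_i=-p_i,\qquad\lambda\cdot a=\beta.$$

Then $\lambda(0,0)=\lambda^1$. After multiplying the $v_i$ by a large integer, we can find $\beta_0>0$ such that $\lambda(p,\beta)$ is positive on those other rays for all $p\in[0,2]^d$ and $0\le\beta\le\beta_0$. These functionals belong to $\Theta$. For $\beta>0$ they lie in $\mathrm{int}\,\mathcal K^*$, and for $\beta=0$ they vanish on $\mathcal K$ only along $a$.

For $\sigma>0$ and $0\le\alpha\le\min\{\theta,\beta_0\sigma\}$, consider on the polytope of Lemma 3.2 the linear objective

$$\Phi(t,s,z)=(z-\alpha s)e+\sigma s\,a+\sum_it_iv_i.$$

Let $A$ be its outcome set.

**Proposition 3.1** *We have*

$$\mathrm{WMin}\,A=\{\Phi(t,s,q(t))\mid t\in[0,1]^d,\ 0\le s\le g(t)\}.\qquad(10)$$

*If $\alpha>0$ or $\varphi$ is unsatisfiable, the problem is stable and $\kappa(A)\ge\theta/(\theta+\sigma)$. If $\alpha=0$ and $\varphi$ is satisfiable, it is not stable.*

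**Proof.** Let $\Gamma\subset A$ be the right side of (10). Take $y=\Phi(t,s,z)\in A$. Put $s'=\min\{s,g(t)\}$ and $y'=\Phi(t,s',q(t))\in\Gamma$. By Lemma 3.2(ii),

$$y-y'=\gamma e+\sigma(s-s')a,\qquad\text{where }\gamma=z-q(t)-\alpha(s-s')\ge\theta(s-s').$$

Hence $\mu_A(y)\ge\gamma$ and $\|y-y'\|\le(1+\sigma/\theta)\gamma$. This gives

$$\mu_A(y)\ge\frac\theta{\theta+\sigma}\,\mathrm{dist}(y,\Gamma).\qquad(11)$$

Moreover, $\mu_A(y)=0$ forces $y=y'$, so $\mathrm{WMin}\,A\subset\Gamma$.

Now let $y=\Phi(t,s,q(t))\in\Gamma$. Choose a subgradient $p\in[0,2]^d$ of $q$ at $t$, and put $\lambda=\lambda(p,\alpha/\sigma)$. For every feasible $(\tilde t,\tilde s,\tilde z)$,

$$\lambda\cdot\Phi(\tilde t,\tilde s,\tilde z)=\tilde z-p\cdot\tilde t\ge q(\tilde t)-p\cdot\tilde t\ge q(t)-p\cdot t=\lambda\cdot y.$$

This proves (10). If $\alpha>0$, then $\lambda\in\mathrm{int}\,\mathcal K^*$, so $y$ is minimal.

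Let $\alpha=0$. A point of $A$ below $y$ differs from $y$ by a multiple of $a$. Since $\Phi$ is injective, it equals $\Phi(t,\tilde s,q(t))$ with $0\le\tilde s\le s$. All these points do belong to $A$. Hence $y$ is minimal exactly when $s=0$.

So $\mathrm{Min}\,A=\Gamma$ if and only if $\alpha>0$ or $g\equiv0$. The assertions follow from (11) and Lemma 3.2(iii). □

## 4 Recognition of stable linear problems

**Theorem 4.1** *Let $\mathcal K\subset R^m$ be a fixed rational polyhedral pointed cone with nonempty interior. Stability of $(P)$ is decidable in polynomial time if $m=2$ and is coNP-complete if $m\ge3$.*

*Moreover, for $m\ge3$ and every fixed $\eta\in(0,1)$, it is NP-hard to distinguish unstable problems from problems with $\kappa(A)\ge1-\eta$.*

**Proof.** For $m=2$ the set $\Theta$ is a segment. Minimizers of its inner points are minimal. The kernel of each endpoint is spanned by an extreme ray of $\mathcal K$. So $(P)$ is stable exactly when each endpoint has a unique minimizer on $A$, and this is decided by linear programming.

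We next show that instability has short certificates. Suppose that $Cx\in\mathrm{WMin}\,A$ and $Cx-Cx'\in\mathcal K\setminus\{0\}$ for some $x,x'\in X$. Let $F$ be the smallest face of $X$ containing $x$. Since $x$ minimizes $\lambda\cdot Cx$ for some $\lambda\in\Theta$, we have $C(F)\subset\mathrm{WMin}\,A$.

Let $\bar x$ be the barycentre of $\dim F+1$ affinely independent vertices of $F$. It has polynomial length and the same active constraints as $x$. Thus $\bar x+\tau(x'-x)\in X$ for small $\tau>0$, and $C\bar x$ is weakly minimal but not minimal. Both properties can be checked by linear programming. Hence stability belongs to coNP.

For hardness we may assume that $\eta$ is rational. Apply Proposition 3.1 with $\alpha=0$ and $\sigma=\eta\theta$. A satisfiable formula gives an unstable problem. An unsatisfiable one gives $\kappa(A)\ge1/(1+\eta)\ge1-\eta$. □

**Corollary 4.1** *For such a cone with $m\ge3$, deciding $(CP)$ for the outcome set of $(P)$ is coNP-complete. Unless $\mathrm{NP}=\mathrm{coNP}$, there is no system of certificates, verifiable in time polynomial in the length of $(P)$, that characterizes the stable problems.*

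For solutions the threshold is lower by one objective.

**Theorem 4.2** *Let $\mathcal K$ be as in Theorem 4.1, with $m\ge2$. Deciding whether $S$ is Hausdorff continuous at $C$ is coNP-complete.*

**Proof.** If $x,x'$ violate (3), so do $\bar x$ and $\bar x+\tau(x'-x)$, with $\bar x$ chosen as in the previous proof. Whether $\{x\in X\mid Cx\le C\bar x\}$ is a singleton is decided by linear programming. This gives membership in coNP.

For hardness use Lemma 3.2 with $d=m-1$. Choose a rational basis $v_1,\dots,v_d$ of $\ker\lambda_0$. Scale it so that, for every $p\in[0,2]^d$, the functional with $\lambda\cdot e=1$ and $\lambda\cdot v_i=-p_i$ lies in $\mathrm{int}\,\mathcal K^*$. Take the objective $ze+\sum_it_iv_i$.

A point with $z>q(t)$ does not have a weakly minimal value. A point with $z=q(t)$ minimizes one of the above functionals, so its value is minimal. By Lemma 3.2(i) and (ii), the points of $X$ with this value correspond bijectively to $s\in[0,g(t)]$. Hence (3) holds exactly when $g\equiv0$, that is, when $\varphi$ is unsatisfiable. □

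## 5 Approximation of minimal points of linear problems

The Strong Exponential Time Hypothesis (SETH), which originates in [11], states the following. For every $\gamma>0$ there is $k$ such that $k$-SAT with $n$ variables cannot be solved in time $O(2^{(1-\gamma)n})$.

**Theorem 5.1** *Let $\mathcal K\subset R^m$, $m\ge3$, be a fixed rational polyhedral pointed cone with nonempty interior, and fix a rational $\varepsilon\in(0,1)$. The input is a problem $(P)$ with $A\subset B$, together with a rational number $\kappa$ which is promised to satisfy $0<\kappa\le\kappa(A)$. Let $L$ be the binary length of the input.*

*(i) An $\varepsilon$-approximation can be computed in time $\kappa^{-(m-2)/2}L^{O(1)}$.*

*(ii) Unless $\mathrm P=\mathrm{NP}$, it cannot be computed in time $L^{O(1)}$.*

*(iii) Under SETH, it cannot be computed in time $\kappa^{-\omega}L^{O(1)}$ for any $0\le\omega<(m-2)/2$.*

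**Proof.** (i) Apply Theorem 2.1 with $\delta=\kappa\varepsilon$, using rational boxes and grids. If $\xi_1,\dots,\xi_N$ are the vertices of $\Theta$, the minimax theorem gives

$$G(v)=\min_{u\in R^m}\Big(\max_j\xi_j\cdot(v-u)+\tfrac12|u|^2\Big).$$

So (5) is a rational convex quadratic program of length $L^{O(1)}$. Such programs can be solved exactly in polynomial time [12]. The other scalarizations are linear programs.

(ii) and (iii). Choose a rational constant $c_1>0$ such that

$$\Big\|(z-\alpha s)e+\sum_it_iv_i\Big\|\le c_1\quad\text{for }t\in[0,1]^d,\ \ s,\alpha\in[0,1],\ \ z\in[0,d].$$

Choose a rational constant $\sigma\ge\max\{1,1/\beta_0\}$ such that $\eta:=4c_1/\sigma<1-\varepsilon$.

Given $\varphi$, take the problem of Proposition 3.1 with $\alpha=\theta$, and replace its outcome set by

$$\tilde A=\frac{A-\sigma a/2}{\sigma/2+c_1}\subset B.$$

This is again the outcome set of a linear problem, after adding a variable fixed at 1. The image of $\Phi(t,s,z)$ lies within $\eta$ of $(2s-1)a$. By Proposition 3.1 the promise holds with

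$$\kappa=\frac\theta{2\sigma}\ge2^{-2n/(m-2)-O(\sqrt n)},$$

whether or not $\varphi$ is satisfiable. By (10) and Lemma 3.2(iii),

$$\begin{aligned}&\mathrm{Min}\,\tilde A\subset-a+\eta B&&\text{if }\varphi\text{ is unsatisfiable},\\&\mathrm{Min}\,\tilde A\cap(a+\eta B)\ne\emptyset&&\text{if }\varphi\text{ is satisfiable}.\end{aligned}\qquad(12)$$

Let $Z$ be an $\varepsilon$-approximation. Since $\|2a\|=2$ and $\eta+\varepsilon<1$, we have $Z\subset-a+B$ exactly when $\varphi$ is unsatisfiable. This inclusion can be tested in time nearly linear in the length of $Z$, which proves (ii).

An algorithm as in (iii) would decide satisfiability in time $2^{2\omega n/(m-2)+O(\sqrt n)}$ times a polynomial in the length of $\varphi$. Since $2\omega/(m-2)<1$ does not depend on the width of the clauses, this contradicts SETH. □

For $\mathcal K=R^m_+$, the **nadir point** has the coordinates $\max\{y_i\mid y\in\mathrm{Min}\,A\}$. With two objectives it is obtained from the two lexicographic minima [9].

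**Corollary 5.1** *Let $\mathcal K=R^m_+$ with fixed $m\ge3$, and fix $\varepsilon\in(0,1)$. For stable linear problems with $A\subset[-1,1]^m$, it is NP-hard to compute the nadir point with error at most $\varepsilon$ in each coordinate.*

**Proof.** Take $e=(1,\dots,1)$ and $a=(0,\dots,0,1)$, and choose $\eta<1-\varepsilon$ as above. By (12), the last coordinate of the nadir point is at most $-1+\eta$ for unsatisfiable $\varphi$ and at least $1-\eta$ for satisfiable $\varphi$. The sign of its approximation distinguishes the two cases. □

The hardness results of Sections 4 and 5 do not depend on large coefficients. Introduce the objective values and the constant 1 as variables, clear denominators, and carry out each multiplication by repeated doubling and addition in auxiliary variables. This gives a problem of polynomial length with all data in $\{-1,0,1\}$. Its outcome set is unchanged and its feasible set is affinely isomorphic to $X$.

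The function $\mu_A$ is also used as a merit function in the theory of error bounds [10], [13]. In that language, Theorem 4.1 says that for polyhedral cones and $m\ge3$ it is NP-hard to distinguish a nearly optimal error bound for $\mathrm{Min}\,A$ from the absence of any such bound.
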